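# A One-Swap Proof of the Suboptimality Bound of Resource-Aware Distributed Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the a priori suboptimality bound of Xu, Garimella, and Tzoumas for the Resource-Aware distributed Greedy algorithm (RAG). The existing proof forms the union of an optimal solution with RAG's output and expands its value in two orders. We instead replace one robot's optimal action by the action it selected, and bound the loss. Summing this one inequality over the robots gives the theorem, with the same constants and on any directed network. The proof has no cases and invokes no outside result. It evaluates the objective only on sets with at most one action per robot, so curvature is needed only on those sets. The same swap gives RAG's a posteriori bound and its guarantees for approximate selection and non-submodular objectives.

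## I. Introduction

Robot teams that map an area or track targets must choose complementary actions while exchanging few messages. In RAG [1], [2], each robot chooses greedily, knowing only what some of its neighbors have chosen. The main theorem of [1] bounds the cost of this limited knowledge:

$$
f(\mathcal A^{\mathsf{RAG}})\;\ge\;\frac{1}{1+\kappa_f}\Big[f(\mathcal A^{\mathsf{OPT}})-\kappa_f\sum_{i\in\mathcal N}\mathsf{coin}_{f,i}(\mathcal N_i)\Big].
$$

Here $\kappa_f$ is the curvature of the objective $f$, and $\mathsf{coin}_{f,i}$ is the overlap between robot $i$'s action and those of its non-neighbors.

The proof in [1] passes through $\mathcal A^{\mathsf{OPT}}\cup\mathcal A^{\mathsf{RAG}}$, a set in which a robot may take two actions at once. This detour takes two chain-rule expansions. It also needs a curvature estimate on infeasible sets, and a separate case for robots on which the two solutions agree.

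**Contributions.** We remove the detour. Start from the optimal joint action and let the robots switch, one at a time, to their RAG actions.

- *A priori bound.* Suppose a robot selected its action with marginal gain $g$. Removing its optimal action costs at most $g$, and inserting its selected action returns at least $(1-\kappa_f)g$. The switch therefore loses at most $\kappa_f g$. Moreover, $g$ exceeds the robot's gain over all its predecessors by at most $\mathsf{coin}_{f,i}$. Summing proves the bound (Theorem 1).
- *Other bounds.* The same switch, with other constants, gives Theorem 2, Corollary 1, and Theorem 4 of [1] together (Theorem 2 below).

**Organization of the Remaining Paper.** Section II reviews earlier work, and Sections III and IV recall the problem and the algorithm. Section V states the guarantees and compares the proofs. Appendix I contains the entire proof of the main theorem, and Appendix II treats the other bounds.

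## II. Related Work

We review (i) proofs through the union of two solutions, (ii) proofs by swapping, and (iii) curvature on feasible sets.

*a) Proofs through the union.* The classical greedy guarantees under a matroid constraint are $1/2$ [3] and $1/(1+\kappa_f)$ [4]. Corah and Michael [5] used 2nd-order submodularity to bound the cost of ignoring other robots' decisions. The first analysis of RAG [2] combines their idea with the union argument of [3], and [1] adds curvature. Bounds of the same form have since been obtained for online algorithms [6], [7], and the proof in [6] again starts from the union. The proof in [1, Appendix II] is the simplest earlier proof of the theorem that we know. Our step that introduces $\mathsf{coin}$ is the one used in [1], [2], following [5].

*b) Proofs by swapping.* Turning an optimum into an algorithm's output one coordinate at a time is an established technique. We take it from the analyses of double greedy by Buchbinder et al. [8] and of $k$-submodular maximization by Ward and Živný [9]; see also [10]. Closest to our setting, Matsuoka and Ohsaka [11] analyze centralized greedy algorithms for $k$-submodular functions of bounded curvature. We claim no novelty for the technique or for the centralized case. Our observation is that a swap costs at most $\kappa_f$ times the gain that the robot computed from its *local* information, which is exactly the quantity that $\mathsf{coin}$ controls.

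*c) Curvature on feasible sets.* Liu, Chong, and Pezeshki [12] call this quantity partial curvature. They derive greedy bounds in terms of it when the objective has a suitable extension to all sets. Our proof needs no extension.

## III. Distributed Submodular Optimization over a Mesh Network

We recall the problem of [1], with the following notation:

- $\mathcal N$ is a set of $n$ robots, and $[i]\triangleq\{1,\dots,i\}$, with $[0]=\emptyset$.
- $\mathcal V_i$ is robot $i$'s finite, nonempty action set, and $\mathcal V$ is the disjoint union of these sets.
- A subset of $\mathcal V$ is *feasible* if it has at most one action per robot. It is a *joint action* if it has exactly one per robot.
- $f(a\mid\mathcal A)\triangleq f(\mathcal A\cup\{a\})-f(\mathcal A)$ and $f(a)\triangleq f(\{a\})$.

**Communication Network.** Robot $i$ hears from its *neighbors* $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$. Its *non-neighbors* are $\mathcal N_i^c\triangleq\mathcal N\setminus(\mathcal N_i\cup\{i\})$. We assume neither symmetry nor connectivity. The network is *fully centralized* if every $\mathcal N_i^c$ is empty.

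**Objective Function.** Throughout, $f:2^{\mathcal V}\to\mathbb R$ is non-decreasing and $f(\emptyset)=0$.

**Definition 1 (Submodularity).** The function $f$ is *submodular* if $f(s\mid\mathcal A)\ge f(s\mid\mathcal B)$ for all $\mathcal A\subseteq\mathcal B\subseteq\mathcal V$ and $s\in\mathcal V$.

**Definition 2 (2nd-order Submodularity).** The function $f$ is *2nd-order submodular* if, for all pairwise disjoint $\mathcal A,\mathcal B,\mathcal C\subseteq\mathcal V$ and all $s\in\mathcal V$,

$$
f(s\mid\mathcal C)-f(s\mid\mathcal A\cup\mathcal C)\;\ge\; f(s\mid\mathcal B\cup\mathcal C)-f(s\mid\mathcal A\cup\mathcal B\cup\mathcal C).\tag{1}
$$

**Problem 1 ([1]).** Find a joint action that maximizes $f$, when each robot may consult only its neighbors and messages are not relayed.

## IV. The RAG Algorithm

RAG [1] runs in synchronous iterations. In each one, every robot $i$ that has not yet committed to an action does the following:

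1. It sets $\mathcal I_i$ to be its neighbors that committed in earlier iterations.
2. It finds an action in $\mathcal V_i$ of largest marginal gain given the actions of $\mathcal I_i$. We call this gain its *bid*.
3. If it outbids every robot in $\mathcal N_i\setminus\mathcal I_i$, it commits to that action and announces it.

Equal bids are ranked by fixed robot identifiers. The highest remaining bidder always commits, so RAG terminates.

From now on, $a_i$ is the action to which robot $i$ commits, and $\mathcal I_i$ has its value at that iteration. We write $\mathcal A_{\mathcal X}\triangleq\{a_j\}_{j\in\mathcal X}$ and $\mathcal A^{\mathsf{RAG}}\triangleq\mathcal A_{\mathcal N}$. Robot $i$'s winning bid is

$$
g_i\triangleq f(a_i\mid\mathcal A_{\mathcal I_i})=\max_{a\in\mathcal V_i}f(a\mid\mathcal A_{\mathcal I_i}).\tag{2}
$$

## V. Approximation Guarantees

We define the two quantities in the bounds, state the bounds, and then compare the proofs. Fix an optimal joint action $\mathcal A^{\mathsf{OPT}}=\{o_i\}_{i\in\mathcal N}$, with $o_i\in\mathcal V_i$.

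### A. Curvature and Centralization of Information

**Definition 3 (Curvature Bound).** A number $\kappa\in[0,1]$ is a *curvature bound* for a submodular $f$ if

$$
f(a\mid\mathcal R)\ge(1-\kappa)f(a)\quad\text{whenever $a\notin\mathcal R$ and $\mathcal R\cup\{a\}$ is feasible.}\tag{3}
$$

The curvature used in [1] is

$$
\kappa_f=1-\min_{\mathcal A}\;\min_{a\in\mathcal A,\ f(a)>0}\frac{f(a\mid\mathcal A\setminus\{a\})}{f(a)}.
$$

It is a curvature bound whether $\mathcal A$ ranges over all subsets of $\mathcal V$, which gives the curvature of [4], or only over joint actions. For the latter, extend $\mathcal R\cup\{a\}$ to a joint action and apply submodularity.

**Definition 4 (Centralization of Information [1]).** For each robot $i$,

$$
\mathsf{coin}_{f,i}(\mathcal N_i)\triangleq f(a_i)-f(a_i\mid\mathcal A_{\mathcal N_i^c}).
$$

### B. A Priori Suboptimality Bound

**Theorem 1 (A Priori Bound [1, Theorem 1]).** *Let $f$ be submodular and 2nd-order submodular. On every network, and for every curvature bound $\kappa$, in particular for $\kappa=\kappa_f$,*

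$$
f(\mathcal A^{\mathsf{RAG}})\;\ge\;\frac{1}{1+\kappa}\Big[f(\mathcal A^{\mathsf{OPT}})-\kappa\sum_{i\in\mathcal N}\mathsf{coin}_{f,i}(\mathcal N_i)\Big].\tag{4}
$$

**Remark 1 (Feasible Sets Suffice).** The proof evaluates $f$ only on feasible sets. Hence the theorem still holds if $f$ is defined, and satisfies the hypotheses, only on those sets. In particular, overlap between alternative actions of the same robot need not be counted in the curvature.

### C. A Posteriori Suboptimality Bound and Variants

We consider two settings, each with a pair of constants $\alpha\ge1\ge\beta\ge0$:

- *Approximate selection.* The function $f$ is submodular with curvature bound $\kappa$. Step 2 ensures only that $g_i\triangleq f(a_i\mid\mathcal A_{\mathcal I_i})\ge\eta\, f(o_i\mid\mathcal A_{\mathcal I_i})$, for some $\eta\in(0,1]$. Put $\alpha=1/\eta$ and $\beta=1-\kappa$.
- *Bounded total curvature* [13]. Selection is exact, and $f$ need not be submodular. For some $c\in[0,1)$, it satisfies $f(v\mid\mathcal A)\ge(1-c)f(v\mid\mathcal B)$ for all $v\in\mathcal V$ and $\mathcal A,\mathcal B\subseteq\mathcal V\setminus\{v\}$. Put $\alpha=1/(1-c)$ and $\beta=1-c$.

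**Theorem 2 (A Posteriori Bound and Its Consequences).** *In both settings,*

$$
f(\mathcal A^{\mathsf{RAG}})\;\ge\; f(\mathcal A^{\mathsf{OPT}})-(\alpha-\beta)\sum_{i\in\mathcal N}g_i.\tag{5}
$$

*RAG therefore has approximation ratio at least $\beta/\alpha$ on every network, and at least $1/(1+\alpha-\beta)$ on a fully centralized one. In the first setting, if $f$ is also 2nd-order submodular, then (4) holds with $\alpha-\beta$ in place of $\kappa$.*

The first setting with $\eta=1$ gives [1, Theorem 2] and the first half of [1, Theorem 4]. With general $\eta$ it gives [1, Corollary 1], where we read the left side of that corollary's hypothesis as the marginal gain $g_i$. The second setting gives the ratios $(1-c)^2$ and $(1-c)/(1+c-c^2)$ in the second half of [1, Theorem 4].

### D. Comparison to the State of the Art

The proof in [1] is not long. The simplification lies in the objects and cases that are no longer needed (Table I).

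| | Union argument [1, Appendix II] | Swap argument (Appendix I) |
|---|---|---|
| Structure | Two expansions of $f(\mathcal A^{\mathsf{OPT}}\cup\mathcal A^{\mathsf{RAG}})$, then one of $f(\mathcal A^{\mathsf{RAG}})$ | One inequality per robot, summed once |
| Sets evaluated | Up to two actions per robot | Feasible sets |
| Curvature needed on | Infeasible sets as well | Feasible sets |
| Robots with $a_i=o_i$ | Require a separate case | No separate case |

*Table I. The two proofs of the a priori bound.*

The last two rows concern the following estimate, on which the union argument rests:

$$
f(a_i\mid\mathcal A^{\mathsf{OPT}}\cup\mathcal A_{[i-1]})\ge(1-\kappa_f)\,g_i.\tag{6}
$$

If $a_i=o_i$, the left side is zero. Such robots must first be removed from both expansions of the union, an easy step that [1] omits.

Estimate (6) can also fail when curvature is measured only on joint actions. For example, let a single robot have two distinct actions $a_1$ and $o_1$ that cover the same unit area. That curvature is then $0$, and (6) reads $0\ge1$. The swap argument does not use (6), so neither issue arises.

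## VI. Summary and Concluding Remarks

Replacing a robot's optimal action by its RAG action loses at most $\kappa_f$ times its winning bid. This fact and one application of 2nd-order submodularity prove the a priori bound of [1]. The algorithm enters only through the greedy rule (2) and the numbering (7) below. The proof therefore also covers any other protocol with those two properties, whether or not it is synchronous.

## Appendix I

*Proof of Theorem 1.* Number the robots $1,\dots,n$ by the iteration in which they commit and, within an iteration, from highest to lowest bidder. A neighbor in $\mathcal I_i$ committed in an earlier iteration than $i$, so it precedes $i$. Any other neighbor was still bidding when $i$ committed and was outbid by $i$, so it follows $i$. Thus

$$
\mathcal I_i=\mathcal N_i\cap[i-1].\tag{7}
$$

Let $\mathcal H_i\triangleq\{a_1,\dots,a_i,o_{i+1},\dots,o_n\}$, so that $\mathcal H_0=\mathcal A^{\mathsf{OPT}}$ and $\mathcal H_n=\mathcal A^{\mathsf{RAG}}$. With $\mathcal R_i\triangleq\mathcal H_i\setminus\{a_i\}=\mathcal H_{i-1}\setminus\{o_i\}$, we have

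$$
\begin{align}
f(\mathcal H_{i-1})-f(\mathcal H_i)
&=f(o_i\mid\mathcal R_i)-f(a_i\mid\mathcal R_i)\tag{8}\\
&\le g_i-(1-\kappa)g_i\;=\;\kappa\, f(a_i\mid\mathcal A_{\mathcal I_i})\tag{9}\\
&\le\kappa\big[f(a_i\mid\mathcal A_{\mathcal I_i\cup\mathcal N_i^c})+\mathsf{coin}_{f,i}(\mathcal N_i)\big]\tag{10}\\
&\le\kappa\big[f(a_i\mid\mathcal A_{[i-1]})+\mathsf{coin}_{f,i}(\mathcal N_i)\big],\tag{11}
\end{align}
$$

where:

- (9) uses $f(o_i\mid\mathcal R_i)\le f(o_i\mid\mathcal A_{\mathcal I_i})\le g_i$, from submodularity with $\mathcal A_{\mathcal I_i}\subseteq\mathcal R_i$ and from (2). It also uses $f(a_i\mid\mathcal R_i)\ge(1-\kappa)f(a_i)\ge(1-\kappa)g_i$, from (3) and submodularity.
- (10) is (1) with $s=a_i$ and $(\mathcal A,\mathcal B,\mathcal C)=(\mathcal A_{\mathcal N_i^c},\mathcal A_{\mathcal I_i},\emptyset)$.
- (11) is submodularity, since $[i-1]\subseteq\mathcal I_i\cup\mathcal N_i^c$ by (7).

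Summing over $i$, both sides telescope:

$$
f(\mathcal A^{\mathsf{OPT}})-f(\mathcal A^{\mathsf{RAG}})\le\kappa\Big[f(\mathcal A^{\mathsf{RAG}})+\sum_{i\in\mathcal N}\mathsf{coin}_{f,i}(\mathcal N_i)\Big].
$$

This is (4). ∎

## Appendix II

*Proof of Theorem 2.* Keep the numbering and the sets of Appendix I. Their construction used neither a property of $f$ nor exact selection. In both settings,

$$
f(o_i\mid\mathcal R_i)\le\alpha g_i,\qquad f(a_i\mid\mathcal B)\ge\beta g_i\quad\text{for all }\mathcal B\subseteq\mathcal R_i.\tag{12}
$$

In the first setting, this holds because $f(o_i\mid\mathcal R_i)\le f(o_i\mid\mathcal A_{\mathcal I_i})\le g_i/\eta$ and $f(a_i\mid\mathcal B)\ge(1-\kappa)f(a_i)\ge(1-\kappa)g_i$. In the second, it holds because $(1-c)f(o_i\mid\mathcal R_i)\le f(o_i\mid\mathcal A_{\mathcal I_i})\le g_i$ and $f(a_i\mid\mathcal B)\ge(1-c)g_i$.

By (8) and (12), $f(\mathcal H_{i-1})-f(\mathcal H_i)\le(\alpha-\beta)g_i$. Summing gives (5). Each remaining claim follows from a bound on $\sum_i g_i$:

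- On any network, (12) with $\mathcal B=\mathcal A_{[i-1]}$ gives $\beta\sum_i g_i\le f(\mathcal A^{\mathsf{RAG}})$. Multiplying (5) by $\beta$ then yields $\alpha f(\mathcal A^{\mathsf{RAG}})\ge\beta f(\mathcal A^{\mathsf{OPT}})$.
- On a fully centralized network, $\mathcal I_i=[i-1]$, so $\sum_i g_i=f(\mathcal A^{\mathsf{RAG}})$.
- If $f$ is submodular and 2nd-order submodular, the arguments for (10) and (11) give $g_i\le f(a_i\mid\mathcal A_{[i-1]})+\mathsf{coin}_{f,i}(\mathcal N_i)$. Hence $\sum_i g_i\le f(\mathcal A^{\mathsf{RAG}})+\sum_i\mathsf{coin}_{f,i}(\mathcal N_i)$. ∎
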